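# Guarded negation logic with equivalence closure has the finite model property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the guarded negation fragment of first-order logic, over relational signatures, by an operator forming the equivalence closure of a definable relation on guarded tuples. Closures may be nested and negated, but may not serve as guards. We show that this logic has the finite model property, even if closures have unguarded parameters and stratified guarded recursion is added. Without parameters, every satisfiable sentence has a model of doubly exponential size. This strengthens the theorem of Danielski and Kieroński on the unary negation fragment with equivalences and answers their question about guarded negation. We also prove a converse for path atoms. The unary negation fragment with the atom of a two-way regular language has the finite model property exactly when this atom is positively definable from equivalence closure and monadic recursion, and this condition is decidable.

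## 1 Introduction

The unary negation fragment, UNFO [6], and the guarded negation fragment, GNFO [3], contain both modal logic and unions of conjunctive queries, and both have the finite model property. Transitivity destroys this property: one can say that every element has a successor and that none lies on a cycle. Danielski and Kieroński [7] discovered that equivalences behave better. They proved that every satisfiable sentence of UNFO with arbitrarily many equivalence relations, UNFO+EQ, has a model of doubly exponential size. They extended this to the one-dimensional part of BGNFO+EQ, that is, of GNFO with equivalences outside guards. They left the finite satisfiability of full BGNFO+EQ open.

In these logics the equivalences are named in the signature, and a formula cannot generate new ones. For instance, it cannot refer to the least equivalence containing $(E_1\cap E_2)\cup(E_3\cap E_4)$, or to connectivity among the neighbours of an element $z$. We add an operator that does this. The resulting logic is called GNEC when closures have no parameters, and GNEC$^{\rm par}$ in general. We prove three results, all over relational signatures.

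1. Every satisfiable GNEC sentence of length $n$ has a model of size $2^{2^{O(n^3\log n)}}$ (Theorem 4.1). This covers UNFO+EQ and full BGNFO+EQ.
2. Every satisfiable GNEC$^{\rm par}$ sentence has a finite model (Theorem 5.1). Here we claim no elementary size bound.
3. UNFO with the path atom of a two-way regular language has the finite model property if and only if this atom is positively definable by parameter-free closures and monadic recursion. The condition is decidable (Theorem 6.1).

The first two results remain true with stratified guarded recursion. Two exponentials are necessary already for UNFO+EQ [7]. Closures cannot be admitted as guards, since the two-variable guarded fragment with three equivalences is undecidable [15].

Folding a tree-like model into a finite one creates new connections, and a closure can chain arbitrarily many of them. We therefore build a sequence of increasingly coarse finite quotients. A small configuration in one quotient has, in the next one, the consequences that it would have in the tree. We represent closure classes by objects, so that an edge forces an equality of two objects. As equality is transitive, a path of any length then costs only one step of the sequence.

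**Related work.** General satisfiability is decidable for GNFO with transitive relations outside guards [1], for UNFO with regular path expressions [14], and for GNFO with transitive closure, without parameters [10] and with them [5]. Finite satisfiability is decidable for UNFO with transitivity and for the corresponding one-dimensional part of GNFO [8]. None of these logics has the finite model property. Fiuk [12] proves this property for the equality-free guarded fragment with nested equivalences. His logic allows equivalences as guards and is incomparable with ours. Figueira, Figueira and Pin Baque [11] classify finitely controllable conjunctive path queries by their shape, whereas we classify languages. Our guarded recursion follows GN-Datalog [2].

Several tools are borrowed. The quotients in Section 4.3 are a variant of the truncated-term constructions of Rosati [19] and of Bárány, Gottlob and Otto [4]; see also [13]. The patterns in Section 4.2 play the role of the declarations of [7]. Lemma 5.2 adapts a standard argument about weak colouring numbers [16], with pointer functions as in [9]. Reversing transitions on cycles, used in Section 6, comes from the study of profinite closures of rational sets [17, 20].

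**Organization of the paper.** Section 2 introduces the logics and tree-like premodels. Section 3 treats BGNFO+EQ, where a short translation suffices. Section 4 proves the small model theorem for GNEC, and Section 5 adds parameters. Section 6 classifies path atoms, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Logics and structures

Signatures are finite and relational, without constants or nullary symbols. A *fact* of a structure is an atom true in it. Fix a signature $\sigma$. A *guard* for $\bar x$ is a $\sigma$-atom or an equality containing all variables of $\bar x$. A tuple of elements is *guarded* if its entries are all equal or all occur in one $\sigma$-fact.

The formulas of GNEC$^{\rm par}$ are given by
$$\varphi::=R(\bar x)\mid x=y\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\alpha\wedge\neg\varphi\mid[\mathrm{EC}_{\bar u,\bar v}\ \alpha\wedge\beta\wedge\varphi](\bar x,\bar y).$$
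In a negation, $\alpha$ is a guard for the free variables of $\varphi$. In a *closure*, the four tuples have the same length $r\ge1$, the variables $\bar u\bar v$ are distinct, and $\alpha,\beta$ are guards for $\bar u,\bar v$, respectively. We omit guards of the form $u=u$.

The formula $\alpha\wedge\beta\wedge\varphi$ is the *body* of the closure, and its free variables outside $\bar u\bar v$ are the *parameters*. The closure says that $(\bar x,\bar y)$ belongs to the least equivalence on $r$-tuples containing all pairs $(\bar u,\bar v)$ that satisfy the body.

GNEC forbids parameters, and GNFO forbids closures. UNFO further restricts negation to formulas with at most one free variable. BGNFO+EQ is GNFO with additional symbols $E_1,\dots,E_k$, interpreted as equivalences and never used as guards. It embeds in GNEC: replace $E_i(x,y)$ by $[\mathrm{EC}_{u,v}R_i(u,v)](x,y)$, with $R_i$ fresh.

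A formula is *positive* if it has no negation, and *existential positive* (e.p.) if it also has no closure. Positive formulas are preserved by homomorphisms.

### 2.2 Normal form and proofs

A *program* defines fresh symbols in a sequence of strata of two sorts.

- A *complement stratum* defines $P(\bar x)$ as $\alpha\wedge\neg Q(\bar x)$. Here $Q$ is an earlier symbol and $\alpha$ is a guard whose variables are exactly $\bar x$.
- A *recursive stratum* defines *recursive symbols* as the least solution of finitely many rules $P(\bar x)\leftarrow\exists\bar y(\alpha\wedge\psi)$. Here $\alpha$ is a guard for $\bar x$, the rule body has free variables $\bar x$, and $\psi$ is a positive formula over $\sigma$, the earlier symbols and the symbols of this stratum.

A *specification* is a program together with a positive sentence, its *goal*. Its models are the $\sigma$-structures whose expansion by the program satisfies the goal. It is *parameter-free* if all its closures are.

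Every sentence is equivalent to a specification of linear length, with no new parameters. To see this, repeatedly take an innermost negation $\alpha\wedge\neg\psi$, let $\bar x$ list the variables of $\alpha$, and add the rule $Q(\bar x)\leftarrow\alpha\wedge\psi$. Then replace the negation by a symbol defined as $\alpha\wedge\neg Q(\bar x)$.

Fix a specification, let $n\ge9$ bound its length, and let $\tau$ consist of $\sigma$ and the defined symbols. At linear cost we assume that the goal begins with $\exists$, and that the arguments of each closure are distinct from each other and from its parameters.

A *statement* in a $\tau$-structure is an atom or a subformula of the specification, with values for its free variables. A *proof* is a finite tree of statements. Its axioms are true equalities, facts of non-recursive symbols, and $\chi(\bar a,\bar a)$ for closures $\chi$. Its inferences are:

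- the introduction rules for $\wedge,\vee,\exists$;
- the rules of the program;
- deriving $\chi(\bar a,\bar b)$ from $\chi(\bar c,\bar b)$ and the body of $\chi$ at $(\bar a,\bar c)$ or $(\bar c,\bar a)$, with the same parameters.

A statement is provable exactly when it holds after the recursive symbols are reinterpreted by the least solution of all the rules. In the expansion of a $\sigma$-structure by the program, provability therefore coincides with truth.

### 2.3 Tree-like structures

A *decomposed structure* of width $w$ comes with a rooted ordered tree of bounded degree. Each node carries a *bag* of at most $w$ members of the structure, which we call *objects*. The nodes containing a given object form a nonempty connected set, and every fact lies in a bag. A tuple is *local* if it lies in a bag.

The highest node containing an object is its *birth node*. The object is *new* there and *old* in its other bags. Working top-down, we give each object a *register* in $\{1,\dots,w\}$, so that objects sharing a bag have different registers.

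A *premodel* is a decomposed structure whose signature includes $\tau$, a unary symbol $D$, and a symbol $\overline R$ for each $R\in\tau$. Its $\tau$-facts involve only objects in $D$, called *elements*, and the $\tau$-structure on $D$ satisfies:

- **(p1)** the complement definitions hold, and every guarded tuple of the right length satisfies $R$ or $\overline R$;
- **(p2)** the goal and all facts of recursive symbols are provable.

The variables of the specification always range over $D$. An *extension* adds objects and relation symbols and enlarges bags, keeping the tree, the old relations and a finite width. An extension of a premodel is a premodel.

An *implication* is a sentence $\forall\bar x(\theta\to\theta')$ with $\theta,\theta'$ e.p. We allow $\theta'=\bot$ and omit the quantifier. For a set $\Phi$ of implications, a *$\Phi$-tower of height $N$* is a sequence of homomorphisms $\mathfrak W_0\to\dots\to\mathfrak W_N$ such that
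$$\mathfrak W_j\models\theta(\bar a)\quad\text{implies}\quad\mathfrak W_{j+1}\models\theta'(\bar a)$$
for all $j<N$ and all $\theta\to\theta'$ in $\Phi$. We use the same name for an object and its images in a tower. The facts of a *quotient* are the images of the original facts.

### 2.4 Basic facts

**Lemma 2.1.** *A satisfiable specification has a premodel $\mathfrak U$ of width $n$, with at most $n^{n+1}+2$ children per node, in which all objects are elements. It is closed under the rules, and $\overline R$ consists of the local tuples outside $R$. Moreover, each node has a rank in $\mathbb N$ and a task, which is a statement about its old elements, such that:*

1. *the task of the root is the goal;*
2. *each task is an axiom, or follows from tasks of children of smaller rank by one inference involving only elements of the bag;*
3. *each fact of a recursive symbol in a bag is the task of a child of that node.*

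*Proof.* Let $\mathfrak A$ be the expansion of a model. For each true statement fix the last step of a proof of minimal height. We build the tree top-down, with a map $\mathfrak h$ into $A$ that is injective on bags and sends tasks to true statements.

The bag of a node contains the elements of its task and fresh copies of the other elements used in the fixed step, at most $n$ in total. The rank is the minimal height. The node gets a child for each premise of this step, and for each recursive fact of $\mathfrak A$ within the image of the bag. Their tasks are the preimages of these statements. On every bag we copy the structure of $\mathfrak A$ through $\mathfrak h$.

Thus $\mathfrak h$ is a $\tau$-homomorphism and an embedding on each bag, which gives (p1). Induction on ranks gives (p2). If the body of a rule for $P$ holds of $\bar a$, then $\bar a$ is local and the body holds of $\mathfrak h(\bar a)$. Hence $P$ holds of $\mathfrak h(\bar a)$, and so of $\bar a$. ∎

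**Lemma 2.2.** *Let $\mathfrak W$ be a quotient of a premodel $\mathfrak V$, and let $\mathfrak B$ be its $\tau$-structure on $D$. Suppose that $R$ and $\overline R$ are disjoint in $\mathfrak W$ for all $R\in\tau$, and that no tuple in $\overline P$ satisfies in $\mathfrak B$ the body of a rule for $P$. Then the $\sigma$-reduct of $\mathfrak B$ is a model of the specification.*

*Proof.* For a guarded tuple $\bar b$ of $\mathfrak B$ we can choose one preimage of each distinct entry so as to obtain a guarded tuple $\bar a$ of $\mathfrak V$. By (p1) and disjointness, $\bar a$ and $\bar b$ induce isomorphic $\tau$-structures. Both sides of a complement definition hold in $\mathfrak B$ only of guarded tuples, so these definitions hold in $\mathfrak B$.

A tuple satisfying the body of a rule for $P$ is guarded and is not in $\overline P$, so it is in $P$. Thus $\mathfrak B$ is closed under the rules. Proofs in $\mathfrak V$ map to proofs in $\mathfrak B$, so the goal and all recursive facts of $\mathfrak B$ are provable. By induction on strata, $\mathfrak B$ is the expansion of its $\sigma$-reduct, and it satisfies the goal. ∎

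## 3 Small model theorem for BGNFO+EQ

When the equivalences are given in the signature, their classes can be stored in additional coordinates. We use the theorem of [3] that satisfiable GNFO sentences have doubly exponential models and that GNFO satisfiability is 2-ExpTime-complete.

**Theorem 3.1.** *Every satisfiable BGNFO+EQ sentence has a model of doubly exponential size. Satisfiability and finite satisfiability thus coincide, and they are 2-ExpTime-complete.*

*Proof.* Replace each variable $x$ by a tuple $\mathbf x=(x^0,\dots,x^k)$, and multiply the arities of the symbols of $\sigma$ by $k+1$. Translate $x=y$ coordinatewise, and translate $E_i(x,y)$ as $x^i=y^i$. Relativize all quantifiers to a fresh relation $G(\mathbf x)$, required to be nonempty.

A negation guarded by a $\sigma$-atom remains guarded. One guarded by an equality is first rewritten to have at most one free variable, and is then guarded by $G(\mathbf x)$. This gives a GNFO sentence of polynomial length.

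A model of the original sentence yields a model of the translation by coding $a$ as $(a,[a]_{E_1},\dots,[a]_{E_k})$. Conversely, a model $\mathfrak B$ of the translation yields a model with universe $G^{\mathfrak B}$, in which $E_i$ is agreement in coordinate $i$. Its size is at most $|B|^{k+1}$. Hardness is inherited from GNFO. ∎

For a closure with body $\psi$, this translation would need the axiom $\psi(u,v)\to u^i=v^i$, whose negation is unguarded. The next section shows how to deal with such axioms.

## 4 Small model theorem for GNEC

**Theorem 4.1.** *Every satisfiable parameter-free specification of length $n$, and hence every satisfiable GNEC sentence of length $n$, has a model of size $2^{2^{O(n^3\log n)}}$.*

We start from the premodel $\mathfrak U$ of Lemma 2.1. We add closure classes as objects, make the result regular, and pass to a tower of finite quotients.

### 4.1 Classes as objects

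Remove an edge of the tree, and let $U_1,U_2$ be the unions of the bags on its two sides. Then $S=U_1\cap U_2$ has at most $n$ elements, and every fact lies in $U_1$ or in $U_2$. A class of a closure on $r$-tuples *crosses* the edge if it meets both $U_1^r$ and $U_2^r$.

Given a split of a set of variables into $X_1$ and $X_2$, consider the assignments sending each $X_i$ into $U_i$. A *rectangle* is a set $Y_1\times Y_2$ of such assignments, with $Y_i\subseteq U_i^{X_i}$.

**Lemma 4.2.** *For each subformula $\psi$ and each split of its free variables, the satisfying assignments form a union of at most $n^{|\psi|}$ rectangles. At most $n^{|\chi|}$ classes of a closure $\chi$ cross the edge.*

*Proof.* A condition on $j$ variables which forces all their values into a given $U_i$ is a union of at most $n^j$ rectangles: fix the values, in $S$, of the variables from the other side. Hence an atom with $j$ arguments needs at most $2n^j$ rectangles. Conjunction multiplies the bounds and disjunction adds them. A quantifier at most doubles the bound, since its variable may be put on either side.

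Let $\chi$ have body $\psi$. All tuples in its non-singleton classes are guarded, and so lie in $U_1^r\cup U_2^r$. A crossing class therefore contains a tuple from $S^r$, or a $\psi$-edge between $U_1^r$ and $U_2^r$ in one of two directions. All edges of one rectangle belong to the same class. So there are at most $n^r+2n^{|\psi|}$ crossing classes.

Now $\chi(\bar x,\bar y)$ holds if and only if $\bar x=\bar y$, or the tuples are equivalent and lie in the same $U_i^r$, or they lie on opposite sides in one crossing class. This requires at most
$$n^r+2n^{2r}+2n^{2r}(n^r+2n^{|\psi|})\le 9n^{3r+|\psi|}\le n^{|\chi|}$$
rectangles. ∎

We extend $\mathfrak U$ to $\mathfrak U^+$. For each closure $\chi$ and each of its classes containing a local tuple, add an object $c$. Put $c$ into the smallest connected set of nodes that includes every node containing a member of the class. Let $C_\chi(\bar a,c)$ hold for the members $\bar a$, all of which are local.

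A class object in a bag either has a member in that bag or crosses an incident edge. By Lemma 4.2, $\mathfrak U^+$ has width $w=2^{O(n\log n)}$.

For a subformula $\psi$, obtain the e.p. formula $\psi^\circ$ by relativizing its variables to $D$ and replacing each outermost closure $\chi(\bar x,\bar y)$ by
$$\bar x=\bar y\ \vee\ \exists c\,(C_\chi(\bar x,c)\wedge C_\chi(\bar y,c)).$$
In $\mathfrak U^+$ it is equivalent to $\psi$. Hence $\mathfrak U^+$ satisfies the set $\Phi$ of the following implications:

- **(i1)** $R(\bar x)\wedge\overline R(\bar x)\to\bot$, for $R\in\tau$;
- **(i2)** $\psi^\circ(\bar x)\wedge\overline P(\bar x)\to\bot$, for each rule $P(\bar x)\leftarrow\psi$;
- **(i3)** $\psi^\circ(\bar u,\bar v)\wedge C_\chi(\bar u,c)\wedge C_\chi(\bar v,c')\to c=c'$, for each closure $\chi$ with body $\psi$.

Let $m=O(n)$ bound the number of variables and the number of atoms in each premise.

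### 4.2 Regular premodels

The *local data* of a node specify its used registers, its old registers, and the structure induced on its bag, written in terms of registers. A decomposed structure is *regular* if its nodes have labels from a finite set $\Lambda$, and the label of a node determines its local data and the sequence of labels of its children.

**Lemma 4.3.** *There is a regular premodel $\mathfrak V\models\Phi$ of width $w$, with $|\Lambda|\le2^{2^{O(n^2\log n)}}$, each of whose bags is isomorphic to a bag of $\mathfrak U^+$.*

*Proof.* A *fragment* at a node $\nu$ consists of at most $m$ objects and at most $m$ facts about them, taken from bags in the subtree of $\nu$. Its *pattern* is its isomorphism type, with the objects in the bag of $\nu$ marked by their registers.

Label each node of $\mathfrak U^+$ by its local data, its task written in registers, and the set of patterns of its fragments. There are $2^{O(n^2\log n)}$ patterns and possible facts on $w$ registers, which bounds the number of labels as claimed.

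For each label $\lambda$ choose a node $\nu_\lambda$ of least rank with that label. Generate a new tree from the label of the root, giving a node labelled $\lambda$ the children's labels of $\nu_\lambda$. Identify the old registers of each child with the same registers of its parent. Adjacent local data agree on shared registers, so this defines a regular structure $\mathfrak V$ with the prescribed bags.

Condition (p1) holds bag by bag. The task of every node labelled $\lambda$ is provable, by induction on the rank of $\nu_\lambda$. Indeed, the inference used at $\nu_\lambda$ applies, and the labels of its premises have representatives of smaller rank. Items 1 and 3 of Lemma 2.1 now give (p2).

We claim that every pattern at a node $\nu$ of $\mathfrak V$ labelled $\lambda$ is a pattern at $\nu_\lambda$. We use induction on the number of levels below $\nu$ needed to contain the fragment. The part in the bag of $\nu$ is copied register by register. The part in the subtree of a child has, by induction, a pattern listed in that child's label. It therefore has a copy in the subtree of the corresponding child of $\nu_\lambda$. These copies agree on the bag of $\nu_\lambda$ and are disjoint outside it, so they combine into the required fragment.

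A violation of (i1), (i2) or (i3) is witnessed by a fragment and persists in every injective copy of it. Hence $\mathfrak V\models\Phi$. ∎

### 4.3 Finite quotients

The next lemma applies to arbitrary implications, and we will use it again in Section 5.

**Lemma 4.4.** *Let $\mathfrak V$ be regular, with width $w$ and label set $\Lambda$. Let $\Phi$ be a set of implications true in $\mathfrak V$, whose premises have at most $m$ variables and at most $m$ atoms, and put $t=2m$. For every $N$ there is a $\Phi$-tower of height $N$ consisting of quotients of $\mathfrak V$, with*
$$|W_0|\le w\,\bigl(|\Lambda|(w+1)^t\bigr)^{(w+1)^{(N+1)t}}.$$

*Proof.* Let $b_i(\nu)$ be the birth node of the object in register $i$ of $\nu$. If $i$ is old, we call the passage from $\nu$ to $b_i(\nu)$ a *pointer*. Colour the nodes top-down, giving each the least natural number not used by a node reachable from it through between $1$ and $t$ pointers. At most $(w+1)^t$ colours occur.

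The *$0$-view* of a node is its label and colour. Its *$(d+1)$-view* consists of its $0$-view and the $d$-views of the nodes $b_i(\nu)$, for old $i$. Write $\nu\equiv_d\nu'$ if the $d$-views agree. We need two properties.

- **(v1)** If $\nu\equiv_{d+1}\nu'$, then $\nu\equiv_d\nu'$ and $b_i(\nu)\equiv_d b_i(\nu')$ for all used registers $i$.
- **(v2)** If $d\ge t$ and $\nu\equiv_d\nu'$, then the isomorphism $\iota$ between their subtrees given by regularity satisfies $\mu\equiv_d\iota(\mu)$ for all $\mu$.

The first is immediate. For the second, go down the subtree, and let $\mu$ lie strictly below $\nu$. Corresponding pointers from $\mu$ and $\iota(\mu)$ lead either to nodes already matched by $\iota$, or to $b_i(\nu)$ and $b_i(\nu')$. In both cases the targets have equal $(d-1)$-views. Since $d\ge t$, the same colours are excluded at $\mu$ and $\iota(\mu)$. So their colours agree, and hence so do their $d$-views.

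**Claim.** *Let $d\ge t\ge k$. Consider a system of equations $x=b_i(y)$ in at most $k$ unknown nodes. If an assignment $p$ satisfies $p(x)\equiv_{d+k}b_i(p(y))$ for each equation, then there is an exact solution $p'$ with $p'(x)\equiv_d p(x)$ for all $x$.*

We use induction on $k$, the case $k=0$ being empty. If $i$ is new at $p(y)$, the equation $x=b_i(y)$ just says $x=y$. Discard it if $x$ and $y$ are the same unknown. Otherwise substitute $y$ for $x$ throughout. By (v1) all equations then hold up to $\equiv_{d+k-1}$, and we finish by induction, putting $p'(x)=p'(y)$.

So assume that all equations use old registers, and draw an arrow from $y$ to $x$ for each. Suppose there is a cycle, which we may take of length at most $k$. Following its pointers from the value of one of its unknowns, we would by (v1) reach a node of the same colour. This is impossible, so some unknown $y$ has no incoming arrow.

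If $y$ occurs in no equation, keep its value and apply induction. Otherwise let $x_j=b_{i_j}(y)$, for $1\le j\le s$, be its equations, numbered so that $\nu=b_{i_1}(p(y))$ is the lowest of the nodes $b_{i_j}(p(y))$. All registers $i_j$ are old along the path from $p(y)$ up to, but excluding, $\nu$. Thus $b_{i_j}(p(y))=b_{i_j}(\nu)$.

Replace these equations by $x_j=b_{i_j}(x_1)$. As $p(x_1)\equiv_{d+k}\nu$, they hold up to $\equiv_{d+k-1}$. Induction gives a solution $p'$ on the remaining unknowns, with $p'(x_1)\equiv_d\nu$. Let $p'(y)$ be the image of $p(y)$ in the subtree of $p'(x_1)$. By (v2), $p'(y)\equiv_d p(y)$. The registers $i_j$ are old along the image path too, so $b_{i_j}(p'(y))=b_{i_j}(p'(x_1))=p'(x_j)$. This proves the claim.

For objects, put $a\approx_d a'$ if they have the same register and $\equiv_d$-equivalent birth nodes. Let $d\ge t$ and $(\theta\to\theta')\in\Phi$, and suppose that $\theta(\bar a)$ holds in $\mathfrak V/{\approx_{d+t}}$. This is witnessed by at most $m$ objects and $m$ facts.

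Introduce an unknown $x_a$ for each of these objects $a$, and assign to it the birth node of a representative. Introduce an unknown $y_f$ for each of these facts $f$, and assign to it a node containing a preimage of $f$. Whenever $a$ occurs in $f$ and has register $i$, impose $x_a=b_i(y_f)$. These equations hold up to $\equiv_{d+t}$, so the claim gives an exact solution $p'$.

Send $a$ to the object $a'$ in its register at $p'(x_a)$. Then $a'$ is $\approx_d$-equivalent to the representative of $a$. Since labels determine bags, the node $p'(y_f)$ contains the image of $f$. Thus $\mathfrak V\models\theta(\bar a')$, whence $\mathfrak V\models\theta'(\bar a')$, and so $\theta'(\bar a)$ holds in $\mathfrak V/{\approx_d}$.

It follows that the structures $\mathfrak W_j=\mathfrak V/{\approx_{(N+1-j)t}}$ form a $\Phi$-tower. A $d$-view is determined by at most $(w+1)^d$ labels and colours, which gives the size bound. ∎

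### 4.4 Correctness of the construction and size of models

Apply Lemma 4.4 to the premodel of Lemma 4.3, with $N=n+1$. Let $\mathfrak B$ be the $\tau$-structure on $D$ in $\mathfrak W_0$.

**Lemma 4.5.** *If closures are nested at most $j$ deep in a subformula $\psi$, and $\mathfrak B\models\psi(\bar a)$, then $\mathfrak W_j\models\psi^\circ(\bar a)$.*

*Proof.* We use induction on the formula. As the maps of the tower preserve e.p. formulas, only a closure $\chi$ with body $\psi$ needs attention.

Suppose $\mathfrak B\models\chi(\bar a,\bar b)$ with $\bar a\ne\bar b$, and take an undirected $\psi$-path $\bar a=\bar a_0,\dots,\bar a_l=\bar b$. Each $\bar a_i$ is guarded, so it is the image of a local tuple of elements. Since the bags of $\mathfrak V$ are copies of bags of $\mathfrak U^+$, we have $\mathfrak W_0\models C_\chi(\bar a_i,c_i)$ for some $c_i$.

By induction, consecutive tuples satisfy $\psi^\circ$ in $\mathfrak W_{j-1}$, in one order or the other. By (i3), $c_i=c_{i+1}$ in $\mathfrak W_j$ for every $i$. So $c_0=c_l$ there, which gives $\chi^\circ(\bar a,\bar b)$. ∎

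By (i1), $R$ and $\overline R$ are disjoint in $\mathfrak W_0$. If a tuple in $\overline P$ satisfied the body of a rule for $P$ in $\mathfrak B$, then the premise of (i2) would hold in $\mathfrak W_n$, which is impossible. By Lemma 2.2, $\mathfrak B$ yields a model.

Finally, $t=O(n)$, $N=n+1$ and $w=2^{O(n\log n)}$. Lemmas 4.3 and 4.4 therefore give $|B|\le2^{2^{O(n^3\log n)}}$. This proves Theorem 4.1.

## 5 Closures with parameters

**Theorem 5.1.** *Every satisfiable specification, and hence every satisfiable GNEC$^{\rm par}$ sentence, has a finite model.*

We can no longer add an object for every class. Classes now depend on parameters, so unboundedly many of them could meet one bag. We will add only those classes whose parameters are nearby, and show that boundedly many of them describe any connection.

Each extension in this section also adds a unary symbol for its universe. A formula is read relativized to the universe current when it was written. These symbols form an increasing chain starting with $D$, and we require the same inclusions in all structures of a tower.

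An e.p. formula $\psi^\circ$ *captures* a property $\psi$ over a decomposed structure $\mathfrak W$ if the following hold:

- $\mathfrak W\models\psi^\circ\to\psi$;
- there are $N$ and a finite set $\Phi$ of implications true in $\mathfrak W$ such that, in every $\Phi$-tower of height $N$, $\mathfrak W_0\models\psi(\bar a)$ implies $\mathfrak W_N\models\psi^\circ(\bar a)$.

The constant tower shows that $\psi^\circ$ and $\psi$ are then equivalent in $\mathfrak W$. Capturing persists under extensions.

### 5.1 Separating formulas

Given $\mathfrak W$, let $g_i(a)$ be the object in register $i$ at the birth node of $a$, or $a$ itself if that register is unused. The graphs of these functions consist of local pairs. We add them as relations, and use terms as abbreviations in e.p. formulas. Let $\mathrm{near}_k(\bar a)$ be the set of values of the terms of depth at most $k$ at entries of $\bar a$.

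Replacing each bag $X$ by $\mathrm{near}_k(X)$ gives a decomposition of finite width. Indeed, the functions send new objects into $X$ itself. So an object of $\mathrm{near}_k(X)$ not born at this node also belongs to the enlarged bag of the parent.

**Lemma 5.2.** *For each e.p. formula $\gamma(\bar x,\bar y)$, where $\bar x$ and $\bar y$ may overlap, there are $k$ and finitely many pairs of e.p. formulas $\alpha_l(\bar x,\bar s),\beta_l(\bar y,\bar s)$ with the following properties. Each $\alpha_l\wedge\beta_l$ implies $\gamma$. Whenever $\mathfrak W\models\gamma(\bar a,\bar b)$, some $\alpha_l(\bar a,\bar c)\wedge\beta_l(\bar b,\bar c)$ holds with $\bar c\subseteq\mathrm{near}_k(\bar a)\cap\mathrm{near}_k(\bar b)$.*

*Proof.* For some $k$ depending only on $\gamma$, the truth of $\gamma(\bar a,\bar b)$ is witnessed by facts on a set $X\supseteq\bar a\bar b$ of at most $k$ objects. Take a simple path $a_1,\dots,a_h$ in the Gaifman graph of these facts. Let $\nu_j$ be the highest birth node among those of $a_1,\dots,a_j$.

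If $\nu_{j+1}\ne\nu_j$, then $a_{j+1}$ is born above $\nu_j$ and occurs in its subtree, so it lies in its bag. By induction, the bag of $\nu_j$ is contained in $\mathrm{near}_j(a_1)$. By symmetry, the object of the path born at $\nu_h$ belongs to $\mathrm{near}_k(a_1)\cap\mathrm{near}_k(a_h)$.

Hence $S=X\cap\mathrm{near}_k(\bar a)\cap\mathrm{near}_k(\bar b)$ separates $\bar a$ from $\bar b$. We can thus write $X=X_1\cup X_2$ with $X_1\cap X_2=S$, $\bar a\subseteq X_1$ and $\bar b\subseteq X_2$, each witnessing fact lying in one part. Let $\bar c$ list $S$, and take the conjunctive queries describing the two parts, including equalities between their free variables. Only finitely many such pairs arise. ∎

### 5.2 Connectivity with local edges

Fix finitely many *kinds*, each with a length. A *point* is a kind together with a tuple of objects of that length. A formula about points stands for one formula for each choice of kinds, and a quantifier over points stands for a finite disjunction over kinds.

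Let $\zeta=(\zeta_1,\dots,\zeta_h)$ be parameters. Fix finitely many relations of $\mathfrak W$ of the form $R(p,q,\zeta_{I_R})$, where $p,q$ are points of prescribed kinds and $I_R\subseteq\{1,\dots,h\}$. For $J\subseteq\{1,\dots,h\}$, let $G_J(\zeta)$ be the undirected graph on points whose edges are given by the relations with $I_R\subseteq J$. An edge given by $R$ *mentions* the indices in $I_R$.

**Lemma 5.3.** *For every $J$, connectivity in $G_J(\zeta)$ is captured over some extension of $\mathfrak W$.*

*Proof.* Add the functions $g_i$ for the given decomposition. A *pivot* is a point each of whose entries has the form $g_i(\zeta_j)$. Being a pivot is a disjunction of a fixed number $M$ of descriptions by terms.

We use induction on $|J|$. For $j\in J$, let $\kappa_j$ capture connectivity in $G_{J\setminus\{j\}}(\zeta)$. We suppress $\zeta$ in formulas.

For each value of $\zeta_J$ and each component $K$ of $G_J(\zeta)$, consider the nodes containing both $\zeta_J$ and a point of $K$. Since edges are local, these nodes form a connected set. If it is nonempty, add an object $c$ to these bags. Let $C(p,\zeta_J,c)$ hold for all $p\in K$ such that $p\zeta_J$ is local. The width remains finite.

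Define two e.p. formulas.

- $\mathrm{link}(p,q)$ says that $p=q$, or $p,q$ are adjacent in $G_J$, or some $\kappa_j$ relates them in either order, or $\exists c\,(C(p,\zeta_J,c)\wedge C(q,\zeta_J,c))$.
- $\mathrm{full}(p)$ says that $p$ is an endpoint of an edge of $G_J$, and that for each $j\in J$ some endpoint $q$ of an edge of $G_J$ mentioning $j$ satisfies $\kappa_j(p,q)$.

Write $\mathrm{link}^s$ for the $s$-fold composition. In the extension, $\mathrm{link}$ implies connectivity in $G_J$, so
$$\mathrm{link}^3(q,q')\wedge C(q,\zeta_J,c)\wedge C(q',\zeta_J,c')\to c=c'. \tag{1}$$
We also have
$$\mathrm{full}(p)\to\exists q\,\bigl(\mathrm{link}(p,q)\wedge(q\text{ is a pivot}\ \vee\ \exists c\,C(q,\zeta_J,c))\bigr). \tag{2}$$

To prove (2), let $X$ consist of $p$ and the points connected to $p$ in some $G_{J\setminus\{j\}}$. All of them are linked to $p$. The nodes containing a point of $X$ form a nonempty connected set $T$. For each $j\in J$, the set $T$ meets the connected set of nodes containing $\zeta_j$. When two connected sets of nodes meet, the root of one belongs to the other. So either $T$ contains the birth node of some $\zeta_j$, and then $X$ contains a pivot, or the root of $T$ contains all of $\zeta_J$, and then the second alternative holds.

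We show that $\mathrm{link}^{9M+7}$ captures connectivity in $G_J$. Use the implications for the $\kappa_j$, together with (1), (2) and the functionality of the $g_i$. Let $N$ be a height sufficient for all the $\kappa_j$, and take a tower of height $N+2$.

Consider a path $p_0,\dots,p_l$ in the graph $G_J(\zeta)$ of $\mathfrak W_0$. The positions $i<l$ after which the path still mentions every index of $J$ form an initial segment $0,\dots,e-1$. The path from $p_e$ to $p_l$ is trivial or avoids some index, so $\mathrm{link}(p_e,p_l)$ holds in $\mathfrak W_N$. If $e=0$, we are done.

For $i<e$ and $j\in J$, follow the path from $p_i$ up to the first edge mentioning $j$. This shows that $\mathrm{full}(p_i)$ holds in $\mathfrak W_N$. By (2) we obtain in $\mathfrak W_{N+1}$ points $q_i$ linked to $p_i$, each of them a pivot or equipped with a class object $c_i$. Consecutive points $q_i,q_{i+1}$ satisfy $\mathrm{link}^3$.

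In $\mathfrak W_{N+2}$ the pivots take at most $M$ distinct values, by functionality. By (1), the objects $c_i$ are equal along each run of non-pivots, so the two ends of the run are linked. Delete the interior of each run, and then cut out the segments between repeated pivots. At most $3M+2$ points remain, consecutive ones satisfying $\mathrm{link}^3$. So $\mathrm{link}^{9M+3}(q_0,q_{e-1})$ holds. Adding the links from $p_0$ to $q_0$, and from $q_{e-1}$ through $p_{e-1}$ and $p_e$ to $p_l$, completes the proof. ∎

### 5.3 Capturing all formulas

**Lemma 5.4.** *Given an extension $\mathfrak W$ of $\mathfrak U$, every subformula of the specification is captured over some extension of $\mathfrak W$.*

*Proof.* We use induction on the formula. Atoms capture themselves, and $\wedge,\vee,\exists$ are immediate. Consider a closure whose body is already captured, over $\mathfrak W$ say, by $\theta(\bar u,\bar v,\bar z)$. By concatenating the two stages of a tower, it suffices to capture connectivity along $\theta$-edges. In $\mathfrak W$, the endpoints of these edges are guarded, and hence local.

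Apply Lemma 5.2 to $\theta$, with the tuples $\bar u\bar z$ and $\bar v\bar z$. Each entry of the separator lies in $\mathrm{near}_k(\bar u)\cap\mathrm{near}_k(\bar v)$ or is the value of a term in $\bar z$. Substitute these terms in all possible ways. We obtain finitely many pairs $\alpha_l(\bar u,\bar z,\bar s),\beta_l(\bar v,\bar z,\bar s)$ which imply $\theta$ in $\mathfrak W$, and which witness each $\theta$-edge with $\bar s\subseteq\mathrm{near}_k(\bar u)\cap\mathrm{near}_k(\bar v)$.

Our points are the $r$-tuples and the *hubs* $(l,\bar s)$. Put
$$\mathrm{adj}_l(\bar u,\bar s,\bar z)=\bigl(\alpha_l(\bar u,\bar z,\bar s)\wedge\exists\bar v\,\beta_l(\bar v,\bar z,\bar s)\bigr)\vee\bigl(\beta_l(\bar u,\bar z,\bar s)\wedge\exists\bar v\,\alpha_l(\bar v,\bar z,\bar s)\bigr).$$
Two tuples adjacent to one hub are joined by at most two $\theta$-edges. Conversely, the endpoints of a $\theta$-edge are adjacent to a hub that is near both of them.

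Apply Lemma 5.2 again, to each $\mathrm{adj}_l$ with the tuples $\bar u\bar s$ and $\bar z$. Let $k'$ be a common bound, and let $T(\bar z)$ list all terms of depth at most $k'$ in $\bar z$. The new separators consist of entries of $\zeta=T(\bar z)$. Enlarge each bag $X$ to $\mathrm{near}_{k+k'}(X)$.

For every resulting pair $\alpha',\beta'$ and every choice of these entries, with index set $I$, introduce a relation $R(\bar u,\bar s,\zeta_I)$. It holds when $\alpha'$ holds and $\bar u\bar s\zeta_I$ is local in the enlarged decomposition. Let $\beta_R(\bar z)$ be $\beta'$ with the chosen terms substituted. Call an $R$-edge *active* if $\beta_R(\bar z)$ holds.

When $\zeta=T(\bar z)$, active edges imply adjacency. Moreover, all the separators witnessing a $\theta$-edge and its two adjacencies are $(k+k')$-near the respective endpoints. Thus the following implications are true:
$$\bar z=\bar z\to\exists\zeta\ \zeta=T(\bar z),$$
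$$\theta(\bar u,\bar v,\bar z)\wedge\zeta=T(\bar z)\to\text{some hub has active edges to both }\bar u\text{ and }\bar v.$$

For each set $\mathcal R$ of the new relations, Lemma 5.3 gives a formula $\kappa_{\mathcal R}$ capturing connectivity along these relations. Consider
$$\exists\zeta\Bigl(\zeta=T(\bar z)\wedge\bigvee_{\mathcal R}\Bigl(\kappa_{\mathcal R}(\bar x,\bar y,\zeta)\wedge\bigwedge_{R\in\mathcal R}\beta_R(\bar z)\Bigr)\Bigr).$$
In the extension this formula implies that $\bar x$ and $\bar y$ are $\theta$-connected. In a tower, the two implications turn a $\theta$-path in $\mathfrak W_0$ into a path of active edges in $\mathfrak W_2$, for a single $\zeta$. Let $\mathcal R$ be the set of relations on that path. A bounded number of further steps gives $\kappa_{\mathcal R}$, and hence the displayed formula. ∎

*Proof of Theorem 5.1.* Capture all rule bodies over one extension $\mathfrak U^+$ of $\mathfrak U$, with a common height $N$. Let $\Phi$ contain the implications used for this, together with (i1) and (i2) for the capturing formulas. Then $\mathfrak U^+\models\Phi$.

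Encode $\mathfrak U^+$ by labelling its tree with local data. An object is coded by its birth node and register, and a set of guarded tuples by finitely many sets of nodes. Closures and least solutions of rules can be expressed by quantifying over such sets. So the property of encoding a premodel of $\Phi$, with the required chain of unary symbols, is definable in monadic second-order logic.

By Rabin's theorem [18], a monadic second-order sentence true in some finitely labelled tree of bounded degree is true in one with finitely many subtrees up to isomorphism. We thus get a regular premodel $\mathfrak V\models\Phi$.

Take a tower of height $N+1$ from Lemma 4.4. By (i1), the capturing property and (i2), its finite first structure satisfies the hypotheses of Lemma 2.2. ∎

## 6 Regular path atoms

Let $\Sigma$ be a finite set of binary symbols, and let $\Sigma^\pm$ add their inverses, where $a^-(x,y)$ means $a(y,x)$. Fix a nondeterministic automaton over $\Sigma^\pm$ with states $Q$, initial and final sets $Q_0,Q_f$, and transition relations $M_a$. Let $L$ be its language. The *path atom* $L(x,y)$ says that some walk from $x$ to $y$ spells a word of $L$. Path atoms are not used as guards.

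**Theorem 6.1.** *The following are equivalent, and it is decidable from the automaton whether they hold.*

1. *UNFO with the atom $L(x,y)$ has the finite model property.*
2. *On all structures, $L(x,y)$ is equivalent to a parameter-free positive formula over $\Sigma$ and unary symbols defined by one parameter-free recursive stratum.*
3. *Every satisfiable sentence of GNEC with the atom $L(x,y)$ has a model of doubly exponential size.*

For example, $(aa^-)^*$ and $(ab+b^-a^-)^*$ satisfy these conditions, while $a^*$ does not. Item 2 implies item 3 by Theorem 4.1, and item 3 clearly implies item 1. We give a decidable condition that follows from item 1 and implies item 2.

### 6.1 Loops and routes

We write composition of relations as juxtaposition. In a structure, let $\ell(c)\subseteq Q\times Q$ be the least family of reflexive and transitive relations such that $M_a\ell(c')M_{a^-}\subseteq\ell(c)$ whenever $a(c,c')$ holds, for $a\in\Sigma^\pm$. One recursive stratum defines the unary properties $(p,q)\in\ell(x)$, and homomorphisms preserve them.

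Each pair in $\ell(c)$ is realized by a run along a closed walk at $c$. The converse holds in a *$\Sigma$-tree*, that is, a tree in which each edge has one direction and one symbol. Let $\mathcal T$ be the set of relations $\ell(c)$ occurring in finite $\Sigma$-trees. It is computable, being generated from the identity by the operations $\lambda\mapsto(M_a\lambda M_{a^-})^*$ and $(\lambda,\lambda')\mapsto(\lambda\cup\lambda')^*$.

A *step* is a triple $e=(\lambda,a,\lambda')$ with $\lambda,\lambda'\in\mathcal T$, $M_a\lambda'M_{a^-}\subseteq\lambda$ and $M_{a^-}\lambda M_a\subseteq\lambda'$. Its inverse is $e^-=(\lambda',a^-,\lambda)$. A *route* is a sequence $\lambda_0a_1\lambda_1\dots a_k\lambda_k$ of steps, with $k\ge0$. It is *good* if $\lambda_0M_{a_1}\lambda_1\cdots M_{a_k}\lambda_k$ meets $Q_0\times Q_f$.

The good routes are recognized by an automaton $\mathcal B$ with states $\mathcal T\times Q$. It reads $(\lambda,a,\lambda')$ from $(\lambda,p)$ to $(\lambda',p')$ when $(p,p')\in\lambda M_a\lambda'$. It starts in a state $(\lambda_0,p)$ with $p$ in the image of $Q_0$ under $\lambda_0$, and accepts when the second coordinate is in $Q_f$.

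Obtain $\mathcal B'$ by adding, for each transition of $\mathcal B$ lying on a cycle, the opposite transition labelled with the inverse step. Our condition is:

**(R)** $\mathcal B'$ accepts only good routes.

This is an inclusion between computable regular languages, so it is decidable.

### 6.2 Proof of the classification

**Lemma 6.2.** *Condition (R) implies item 2.*

*Proof.* Interpret a step $(\lambda,a,\lambda')$ by the positive formula
$$a(x,y)\wedge\lambda\subseteq\ell(x)\wedge\lambda'\subseteq\ell(y).$$
Inverse steps define converse relations. Interpret an empty route $\lambda$ by $x=y\wedge\lambda\subseteq\ell(x)$.

Then $L(x,y)$ holds exactly when a walk from $x$ to $y$ follows a good route. In one direction, insert closed walks realizing the required loops. In the other, view the accepted word as a finite $\Sigma$-path. Its own loop relations form a good route, and the path maps homomorphically onto the given walk.

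By (R) we may use $\mathcal B'$ to recognize good routes. Apply Kleene's construction to it, using disjunction for union and quantification for composition. A star is applied only to the relation given by the runs from a state $s$ to itself whose intermediate states lie in a prescribed set.

Such a run stays in one strongly connected component. The components of $\mathcal B$ and $\mathcal B'$ coincide, so each of its transitions has an opposite in $\mathcal B'$. The starred relation is therefore symmetric, and its star is an equivalence closure without parameters. ∎

**Lemma 6.3.** *Item 1 implies (R).*

*Proof.* We start with an observation. Label the vertices of a possibly infinite $\Sigma$-tree by members of $\mathcal T$, so that every edge is a step. Attach to each vertex labelled $\lambda$ a finite tree whose root has loop relation $\lambda$. Then the loop relation of each original vertex is exactly its label. This follows by induction on the length of a closed walk, splitting it into excursions and using the definition of a step. A walk in a tree is the simple path between its ends with closed walks inserted. Hence two original vertices satisfy $L$ exactly when the route along the simple path between them is good.

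Suppose that (R) fails. Among the accepting runs of $\mathcal B'$ on routes that are not good, choose one with the fewest added transitions. There is at least one such transition. Write the route as $u\,e^-v$, where $e^-$ is read by an added transition.

The transition of $\mathcal B$ reading $e$ lies on a cycle reading $ew$ for some route $w$. For every $j\ge0$, the route $u\,w(ew)^jv$ has an accepting run with fewer added transitions. So all these routes are good.

Build an infinite path reading $ewew\cdots$, and let its $i$-th copy of $e$ go from $x_i$ to $y_i$. Attach a branch reading $u$ from a vertex $a_i$ to $y_i$, and a branch reading $v$ from $x_i$ to a vertex $b_i$. Attach finite trees as in the observation, using the same tree for equal labels. The resulting tree $\mathfrak T$ satisfies
$$L(a_i,b_j)\ \text{ for }i<j,\qquad\neg L(a_i,b_i)\ \text{ for all }i.$$

It is a union of copies $\mathfrak F_0,\mathfrak F_1,\dots$ of one finite tree. Here $\mathfrak F_i$ contains $x_i,x_{i+1},a_i,b_i$ and meets $\mathfrak F_{i+1}$ only in $x_{i+1}$. Let $F(x,x',y,z)$ be the conjunctive query describing this finite tree with these four vertices free. With fresh symbols $P$ and $S$, consider the conjunction of
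$$\exists x\,P(x),\qquad\neg\exists yz\,(S(y,z)\wedge L(y,z)),$$
$$\neg\exists x\,\bigl(P(x)\wedge\neg\exists x'yz\,(F(x,x',y,z)\wedge P(x')\wedge S(y,z))\bigr).$$
It uses only unary negation. It holds in $\mathfrak T$ when $P$ consists of the $x_i$ and $S$ of the pairs $(a_i,b_i)$.

Suppose it has a finite model, and fix there one witnessing match of $F$ for each element of $P$. Iterating these matches gives a homomorphism $\mathfrak h$ from $\mathfrak T$ that preserves $P$ and $S$, and whose restriction to $\mathfrak F_i$ is determined by $\mathfrak h(x_i)$. For some $i<j$ we have $\mathfrak h(x_i)=\mathfrak h(x_j)$, and hence $\mathfrak h(b_i)=\mathfrak h(b_j)$. The pair $(\mathfrak h(a_i),\mathfrak h(b_i))$ then satisfies both $S$ and $L$, a contradiction. So item 1 fails. ∎

This completes the proof of Theorem 6.1.

## 7 Conclusion

Guarded negation keeps the finite model property when extended by nested equivalence closures on guarded tuples and by stratified guarded recursion. Without parameters it also keeps doubly exponential models. Closure and monadic recursion account for all regular path atoms that preserve the finite model property of UNFO. It remains to determine the size of minimal models in the presence of parameters, and the complexity of deciding condition (R).
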